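\documentclass[preprint,12pt]{elsarticle}

\usepackage{amssymb,amsmath,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}

\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\newcommand{\F}{\mathbb{F}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\ba}{\boldsymbol{a}}
\newcommand{\bb}{\boldsymbol{b}}

\begin{document}

\begin{frontmatter}

\title{Query Learning of Decision Diagrams without the Variable Order,
and of Arithmetic Circuits from Natural Proofs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We show that an ordered multi-terminal binary decision diagram with $m$ variables, width $w$ and \emph{unknown} variable order can be learned exactly in time $m^{O(\log w)}$ from nonadaptive evaluations of its multilinear extension. The output is an arithmetic circuit. This is a case of a general theorem that turns algebraic natural proofs into worst-case learning algorithms. The theorem also gives quasi-polynomial time for read-once oblivious algebraic branching programs of unknown order, for sums of diagrams with different unknown orders, and for constant-depth multilinear circuits. Multilinear formulas of size $n$ are learned in time $m^{2^{O(\sqrt{\log n})}}$. With Boolean membership and equivalence queries only, we learn constant-width permutation diagrams of unknown order in polynomial time.
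\end{abstract}

\end{frontmatter}

\section{Introduction}

A \emph{multi-terminal binary decision diagram (MTBDD)} computes a function on $\{0,1\}^m$ by walking through an acyclic graph, testing one variable at each node and returning the label of the sink it reaches. It is \emph{ordered}, an \emph{OMTBDD}, when all paths respect one order of the variables. The same function can have linear size in one order and exponential size in another.

Nakamura \cite{N23} learns an $n$-node OMTBDD with $n$ equivalence queries and $O(n^2+n\log m)$ membership queries. Like its predecessors \cite{GG95,N05}, that algorithm must be given the order, and the experiments in \cite{N23} choose one heuristically. One would like a learner whose cost depends on the \emph{best} order. This question goes back to Gavald\`a and Guijarro \cite{GG95}. The apparent obstacle is that optimizing the order is NP-hard \cite{BW96}.

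In this paper we learn the function without ever finding an order. Our main algorithm uses \emph{evaluation queries}, which return values of a target polynomial. They are the usual membership queries for arithmetic models. For an OMTBDD, the polynomial is its multilinear extension, and a query asks for the expected output when the input bits are independent with given probabilities. We prove that an OMTBDD of width $w$ and unknown order is learned exactly in time $m^{O(\log w)}$, with no equivalence queries (Corollary~\ref{cor:omtbdd}).

The algorithm uses only one fact about the target: the coefficients of each of its $k$-variable restrictions satisfy a known polynomial equation. Such equations are called \emph{algebraic natural proofs} \cite{FSV18,GKSS17}, and most lower bounds for arithmetic circuits supply one. We show that an equation on multilinear coefficients gives a learner for every class closed under shifts and restrictions (Theorem~\ref{th:main}). An arbitrary equation gives one for every class closed under affine substitutions (Theorem~\ref{th:affine}). With one fixed family of equations, Theorem~\ref{th:main} yields the following worst-case running times for targets of size $n$ and degree $m^{O(1)}$.

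\begin{center}
\small
\begin{tabular}{ll}
\hline
target (structure unknown to the learner) & time\\
\hline
OMTBDD of width $w$ & $m^{O(\log w)}$\\
read-once oblivious algebraic branching program, width $w$ & $m^{O(\log w)}$\\
structured deterministic DNNF & $m^{O(\log mn)}$\\
weighted sum of OMTBDDs, each with its own order & $m^{O(\log^3 n)}$\\
multilinear circuit of constant depth & $m^{(\log n)^{O(1)}}$\\
multilinear formula & $m^{2^{O(\sqrt{\log n})}}$\\
\hline
\end{tabular}
\end{center}

The idea is to read the equation as a differential equation for the target. The learner obtains the Taylor coefficients that involve at most $k$ variables at one random point. The equation determines those that involve $k+1$ variables, which is enough to move the base point along one coordinate. After $m$ moves the base point is an arbitrary input, and the constant coefficient is the value of the target there.

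These results have two limitations. The hypothesis is a general arithmetic circuit, and evaluation queries are stronger than Boolean membership queries. For Boolean queries we prove a partial result. A read-once MTBDD, ordered or not, is learned with membership and equivalence queries in time $m^{O(t)}$ if every node has an access path with at most $t$ edges labeled $1$ (Theorem~\ref{th:bool}). This includes permutation diagrams of width $t+1$.

\paragraph{Related Work}

Exact learning from queries is due to Angluin \cite{A88}. Nakamura \cite{N00} learned diagrams of width two and unknown order. Read-once oblivious algebraic branching programs (ROABPs) of known order are learnable in polynomial time \cite{BBBKV00,KS06}, and one can try each order in a given list \cite{KST26}. Bhargava, Dutta, Ghosh and Tengse \cite{BDGT24} showed that finding an optimal ROABP order is NP-hard, and found it in time $m^{O(\log w)}$ for \emph{generic} programs. We reach that time for every program, with an improper hypothesis. We know of no earlier worst-case quasi-polynomial algorithm for polynomial width.

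For multilinear formulas, earlier algorithms treat random targets \cite{GKL11} or special shapes, such as depth four with bounded top fan-in \cite{BSV20}. Arithmetic lower bounds have been turned into learners under non-degeneracy assumptions \cite{KS19,GKS20}. Our theorems need no such assumption. They are algebraic counterparts of the theorem of Carmosino, Impagliazzo, Kabanets and Kolokolova \cite{CIKK16} on Boolean natural proofs; see also \cite{K23}.

Several ingredients are borrowed. The hybrid argument in Lemma~\ref{lem:find} follows Kabanets and Impagliazzo \cite{KI04}. Leaders and separants come from differential algebra \cite{R50}. Recovering a polynomial term by term from a differential equation is used by Kopparty \cite{K15} and by Guo, Kumar, Saptharishi and Solomon \cite{GKSS22}, and the proof of Theorem~\ref{th:affine} is close to the reconstruction argument of the latter. The importance of small-support coefficients after a shift is familiar from identity testing \cite{ASS13}. Moving a known neighborhood one coordinate at a time resembles the circuits of Gopalan et al.\ \cite{GNSTW16} for functions of low sensitivity. The proof of Theorem~\ref{th:bool} adapts the standard mistake-bound algorithm for decision lists \cite{HSW90}.

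\section{Preliminaries}

Let $[m]=\{1,\dots,m\}$, where $m\ge2$. Each internal node of an MTBDD $D$ is labeled by a variable and has a $0$-edge and a $1$-edge. Sinks have labels in $\{0,\dots,K-1\}$, which may repeat. All nodes are reachable from the root. We call $D$ \emph{read-once} if no path tests a variable twice. The \emph{width} of an OMTBDD is the maximum, over prefixes of its order, of the number of distinct subfunctions obtained by assigning that prefix. It is at most the number of nodes.

The \emph{multilinear extension} of $D$ is
\[
f(\bx)=\sum_{\ba\in\{0,1\}^m}D(\ba)\prod_{i=1}^m x_i^{a_i}(1-x_i)^{1-a_i}.
\]
A teacher who holds a read-once diagram or a decision tree can evaluate $f$ in one pass \cite{BCW80}.

In general, the target is a polynomial $f\in\F[x_1,\dots,x_m]$ of total degree at most $\Delta$ and degree at most $d$ in each variable, where $1\le d\le\Delta$. An \emph{evaluation query} at $\bz\in\F^m$ returns $f(\bz)$. Time counts field operations unless stated otherwise. Circuits have no divisions unless stated otherwise. An \emph{ROABP} of width $w$ computes an entry of $M_1(x_{\pi(1)})\cdots M_m(x_{\pi(m)})$, where $\pi$ is a permutation and the $M_i$ are $w\times w$ matrices of univariate polynomials.

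For an exponent vector $\alpha$, we use the usual notation $\by^\alpha$, $\partial^\alpha$, $\alpha!$ and $|\alpha|=\sum_i\alpha_i$. Its \emph{support} is $\{i:\alpha_i>0\}$, and $e_i$ is the $i$th unit vector. The coefficient of $\by^\alpha$ in $g$ is written $g_\alpha$ or $[\by^\alpha]g$. We write $\le$ for the coordinatewise order and $\preceq$ for the graded lexicographic order with $e_1\succ e_2\succ\cdots$. Thus $\alpha\le\beta$ implies $\alpha\preceq\beta$, and $\alpha\prec\beta$ implies $\alpha+\gamma\prec\beta+\gamma$.

For $W\subseteq[m]$, the vector $\by_W$ has the variable $y_i$ in each position $i\in W$ and $0$ elsewhere. A set $W$ of size $k$ is identified with $[k]$ in increasing order.

\section{Local Relations}\label{sec:relations}

Let $\Gamma\subseteq\N^k$ be finite. A \emph{test in $k$ variables} is a nonzero polynomial $P$ in indeterminates $c_\gamma$, $\gamma\in\Gamma$, given by a circuit. It has \emph{complexity} $s$ if $s$ bounds $|\Gamma|$, the degree of $P$ and the size of the circuit. It is a \emph{test on multilinear coefficients} if $\Gamma=\{0,1\}^k$.

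For a polynomial $g(\by)$, let $P[g]$ be the polynomial obtained by substituting $\partial^\gamma g$ for every $c_\gamma$. We say that $g$ \emph{passes} $P$ if $P[g]$ vanishes at $\by=0$. Since $\partial^\gamma g(0)=\gamma!\,g_\gamma$, this is an equation on the coefficients of $g$.

\begin{example}\label{ex:rank}
Let $k$ be even, and identify $\{0,1\}^k$ with the subsets of $[k]$. For $A\subseteq[k]$, let $M_A$ be the matrix $(c_{S\cup T})$ with rows $S\subseteq A$ and columns $T\subseteq[k]\setminus A$. The \emph{rank test} is
\[
P_k=\prod_{1\in A\subseteq[k],\ |A|=k/2}\det M_A .
\]
Each factor is a determinant of distinct indeterminates, so $P_k\ne0$. Its complexity is $2^{O(k)}$, because determinants have polynomial-size circuits \cite{B84}. A multilinear polynomial that fails this test is said to have \emph{full rank} \cite{R06}.
\end{example}

A test may ignore the coefficient we want, or vanish to high order on the target. We therefore extract a better equation from it. A \emph{relation for $g$ with leader $\beta$} is a polynomial $Q$ over $\F$ in the indeterminates $c_\gamma$, $\gamma\preceq\beta$, such that $Q[g]$ is identically zero. Its \emph{separant} is $Q'=\partial Q/\partial c_\beta$.

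Suppose that $\sigma=Q'[g](0)$ is invertible. Then every coefficient $g_\alpha$ with $\alpha\ge\beta$ and $\alpha\ne\beta$ is determined by the preceding ones:
\begin{equation}\label{eq:complete}
g_\alpha=-\frac{(\alpha-\beta)!}{\alpha!\,\sigma}\;[\by^{\alpha-\beta}]\,Q[g_{\prec\alpha}],
\qquad\text{where } g_{\prec\alpha}=\sum_{\gamma\prec\alpha}g_\gamma\by^\gamma .
\end{equation}
This is Lemma~\ref{lem:complete}. Note that $\sigma$ also depends only on preceding coefficients.

Procedure FindRelation (Algorithm~\ref{alg:find}) finds such a relation. It lists the indeterminates of $P$ as $c_1,\dots,c_N$, in increasing order of their exponents. Its inputs $v_1,\dots,v_N$ are the corresponding derivatives of the target at a random point. Random choices are uniform in a finite set $G\subseteq\F$.

\begin{algorithm}[h]
\caption{FindRelation($P,v_1,\dots,v_N$)}\label{alg:find}
\begin{algorithmic}[1]
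\STATE Choose $a_1,\dots,a_N\in G$ independently.
\STATE $j\gets$ the least $j\ge1$ with $P(v_1,\dots,v_j,a_{j+1},\dots,a_N)=0$
\STATE $H\gets P(c_1,\dots,c_j,a_{j+1},\dots,a_N)$
\STATE $e\gets$ the least $e\in[s]$ with $(\partial^eH/\partial c_j^e)(v_1,\dots,v_j)\ne0$
\STATE \textbf{return} $Q=\partial^{e-1}H/\partial c_j^{e-1}$, with the exponent of $c_j$ as leader
\end{algorithmic}
\end{algorithm}

\section{Algorithm}

\subsection{Hypothesis Data Structure}

Fix a random $\bz\in G^m$. For $0\le i\le m$, let
\[
\bb^{(i)}=(x_1,\dots,x_i,z_{i+1},\dots,z_m).
\]
The hypothesis is a circuit with input $\bx$, organized in tables $T_0,\dots,T_m$. Table $T_i$ has a gate for each $\alpha\in\N^m$ with $|\alpha|\le\Delta$ and support of size at most $k$. We maintain the following condition.

\begin{itemize}
\item[CT.] [Table condition] The gate $T_i[\alpha]$ computes $[\by^\alpha]f(\bb^{(i)}+\by)$.
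\end{itemize}

The entries of $T_0$ are constants, and $T_m[0]$ computes $f(\bx)$.

\subsection{Pseudocode}

The learner, QLearn-Sweep, is Algorithm~\ref{alg:sweep}. It receives a test on multilinear coefficients. It reports failure if a search in FindRelation is unsuccessful or a denominator vanishes at $\bz$.

\begin{algorithm}[h]
\caption{QLearn-Sweep($P$)}\label{alg:sweep}
\begin{algorithmic}[1]
\STATE Choose $\bz\in G^m$ uniformly.
\STATE Query every point obtained by overwriting at most $k$ coordinates of $\bz$ with values in $\{0,\dots,d-1\}$. Interpolate $T_0$.\label{l:query}
\FOR{all $W\subseteq[m]$ with $|W|=k$}
\STATE Obtain $Q_W$ by FindRelation from $P$ and the multilinear coefficients of $f(\bz+\by_W)$.
\ENDFOR
\FOR{$i=1$ to $m$}
\FOR{all $W\subseteq[m]\setminus\{i\}$ with $|W|=k$}
\FOR{all $\alpha$ with support $W\cup\{i\}$ and $|\alpha|\le\Delta$, in $\prec$-order}
\STATE Add a gate $T_{i-1}[\alpha]$ by applying (\ref{eq:complete}) to $Q_W$ and $g=f(\bb^{(i-1)}+\by_{W\cup\{i\}})$.\label{l:complete}
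\ENDFOR
\ENDFOR
\FOR{all $\alpha$ with $|\alpha|\le\Delta$ and support of size at most $k$}
\STATE $T_i[\alpha]\gets\sum_{j=0}^{\Delta-|\alpha|}\binom{\alpha_i+j}{j}(x_i-z_i)^j\,T_{i-1}[\alpha+je_i]$\label{l:shift}
\ENDFOR
\ENDFOR
\STATE Eliminate divisions from the circuit for $T_m[0]$ and \textbf{return} it.\label{l:div}
\end{algorithmic}
\end{algorithm}

\subsection{Example of Algorithm Execution}

Let $f=x_1x_2x_3$, $k=2$ and $\bz=(1,2,3)$. Index multilinear coefficients by their supports. Seven queries give
\[
g_\emptyset=6,\quad (g_1,g_2,g_3)=(6,3,2),\quad (g_{12},g_{13},g_{23})=(3,2,1)
\]
for $g=f(\bz+\by)$. For $W=\{2,3\}$, the rank test gives the relation $c_\emptyset c_{23}-c_2c_3$, whose separant is $c_\emptyset$. With $i=1$, Line~\ref{l:complete} computes
\[
g_{123}=\frac{g_{12}g_3+g_2g_{13}-g_1g_{23}}{g_\emptyset}=1 .
\]
Line~\ref{l:shift} then sets $T_1[e_2+e_3]=1+(x_1-1)=x_1$. This is indeed the coefficient of $y_2y_3$ in $f((x_1,2,3)+\by)$.

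\subsection{Correctness and Efficiency}

In both theorems, the characteristic of $\F$ is $0$ or greater than $\max\{s,\Delta\}$.

\begin{theorem}\label{th:main}
Let $P$ be a test on multilinear coefficients in $k$ variables, $1\le k<m$, of complexity $s$. Suppose that $f(\bz+\by_W)$ passes $P$ for all $\bz\in\F^m$ and all $W$ of size $k$. Let $G\subseteq\F\setminus\{0,\dots,d-1\}$ have at least $20\binom mk s^2\Delta$ elements. Then QLearn-Sweep asks $\sum_{j\le k}\binom mj d^j$ nonadaptive evaluation queries and runs in time $(m\Delta)^{O(k)}s^{O(1)}$. With probability at least $9/10$, it outputs a circuit that computes $f$.
\end{theorem}
\begin{proof}
See \ref{app:main}.
\end{proof}

If all affine images of the target pass the test, then the test may use any coefficients, and one long move replaces the $m$ short ones.

\begin{theorem}\label{th:affine}
Let $P$ be any test in $k$ variables of complexity $s$, with $|\gamma|\le\rho$ for all $\gamma\in\Gamma$, where $1\le\rho\le\Delta$. Suppose that $|\F|\ge20s^2\Delta$ and that $f(\bz+A\by)$ passes $P$ for all $\bz\in\F^m$ and $A\in\F^{m\times k}$. Then, given $P$, a circuit for $f$ can be learned from evaluation queries in time $m^{O(\rho)}(\Delta+1)^{O(k)}s^{O(1)}$, with probability at least $9/10$.
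\end{theorem}
\begin{proof}
See \ref{app:affine}.
\end{proof}

\section{Applications}

\subsection{Evaluation Queries}

The classes below are not closed under affine substitutions, so we use Theorem~\ref{th:main}, always with the rank test. Only $k$ changes. We assume $w,n\ge2$.

\begin{corollary}\label{cor:omtbdd}
Let $D$ be an OMTBDD of width at most $w$ in an unknown order, and let $k=2\lfloor\log_2w\rfloor+2$. With probability at least $9/10$, a circuit that agrees with $D$ on every input can be learned in $m^{O(\log w)}K^{O(1)}$ bit operations. The learner asks $\sum_{j\le k}\binom mj$ nonadaptive evaluation queries, at rational points of $[0,1]^m$ with $O(\log m\log w)$ bits per coordinate.
\end{corollary}

\begin{corollary}\label{cor:classes}
Over a field of characteristic $0$, each of the following classes is exactly learnable from nonadaptive evaluation queries in time $(m\Delta)^{O(k)}$, with probability at least $9/10$.
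\begin{enumerate}
\item[(a)] ROABPs of width $w$ and unknown order, with $k=O(\log w)$.
\item[(b)] Multilinear extensions of structured deterministic DNNFs of size $n$ with an unknown variable tree, with $k=O(\log mn)$. These include sentential decision diagrams.
\item[(c)] Linear combinations of $n$ ROABPs or OMTBDDs of width at most $n$, each in its own unknown order, with $k=O(\log^3n)$.
\item[(d)] Multilinear circuits of size $n$ and any fixed depth, with $k=(\log n)^{O(1)}$.
\item[(e)] Multilinear formulas of size $n$, with $k=2^{O(\sqrt{\log n})}$.
\end{enumerate}
\end{corollary}

Both corollaries are proved in \ref{app:cor}.

\begin{remark}
Evaluation queries can be answered from any given OMTBDD. A learner as fast as that of Corollary~\ref{cor:omtbdd} that returned a minimum diagram would therefore put NP in randomized quasi-polynomial time, by \cite{BW96}.
\end{remark}

\subsection{Boolean Queries}\label{sec:bool}

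Local identities can also replace knowledge of the order in a Boolean setting. A \emph{membership query} returns $D(\ba)$ for $\ba\in\{0,1\}^m$. An \emph{equivalence query} either confirms a hypothesis or returns an input on which it is wrong. We identify an input with the set $Y\subseteq[m]$ of its ones.

Fix $t\ge1$. We use two kinds of rules, both \emph{applicable} to $Y$ when $U\subseteq Y$.
\begin{itemize}
\item For $|U'|<|U|\le t+2$, the \emph{rewriting rule} $U\to U'$ replaces $Y$ by $(Y\setminus U)\cup U'$. It is \emph{correct on $Y$} if this preserves the value of $D$.
\item For $|U|\le t$, the \emph{stopping rule} $U$ outputs $D(U)$, which is obtained beforehand by a membership query. It is \emph{correct on $Y$} if $D(U)=D(Y)$.
\end{itemize}
Every rule has a \emph{level}, initially $1$. The hypothesis repeatedly applies an applicable rule of least level, breaking ties in a fixed way. It stops after at most $m$ rewritings, since each one shrinks $Y$ and the stopping rule $\emptyset$ always applies.

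Algorithm QLearn-Rewrite submits this hypothesis to an equivalence query. It runs the hypothesis on the counterexample and asks a membership query for every set visited. Some rule was applied incorrectly. The algorithm raises the level of one such rule by $1$ and repeats.

\begin{theorem}\label{th:bool}
Let $D$ be a read-once MTBDD in which every node is reached from the root by some path with at most $t$ $1$-edges. QLearn-Rewrite learns $D$ exactly, with $m^{O(t)}$ time and queries, whatever the size of $D$.
\end{theorem}
\begin{proof}
See \ref{app:bool}.
\end{proof}

Consider a layered OMTBDD with at most $w$ nodes per layer, in which no two $0$-edges enter the same node. Permutation branching programs have this property. Layer sizes never decrease, and when a layer has the size of its predecessor, each of its nodes has an incoming $0$-edge. The number of $1$-edges needed to reach a node can thus grow at no more than $w-1$ layers; compare \cite{BRRY14}. Hence these diagrams are learned in time $m^{O(w)}$ without their order.

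\section{Conclusions and Future Work}

With evaluation queries, the variable order of a decision diagram can be dispensed with at quasi-polynomial cost. The same holds for the hidden structure of several other arithmetic models, because the equations that prove their lower bounds also determine their members from local data.

We do not know whether polynomial time is possible for polynomial width. Theorem~\ref{th:bool} does not cover all OMTBDDs, and a natural next problem is to learn all of them from Boolean membership queries under the uniform distribution. Our algorithm needs exact answers, so estimating evaluation queries by sampling does not solve that problem.

\begin{thebibliography}{99}
\small
\bibitem{N23} A. Nakamura, Query learning algorithm for ordered multi-terminal binary decision diagrams, arXiv:2303.03195, 2023.
\bibitem{GG95} R. Gavald\`a, D. Guijarro, Learning ordered binary decision diagrams, ALT 1995.
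\bibitem{N05} A. Nakamura, An efficient query learning algorithm for ordered binary decision diagrams, Inf. Comput. 201 (2005).
\bibitem{BW96} B. Bollig, I. Wegener, Improving the variable ordering of OBDDs is NP-complete, IEEE Trans. Comput. 45 (1996).
\bibitem{FSV18} M. Forbes, A. Shpilka, B. L. Volk, Succinct hitting sets and barriers to proving lower bounds for algebraic circuits, Theory Comput. 14 (2018).
\bibitem{GKSS17} J. Grochow, M. Kumar, M. Saks, S. Saraf, Towards an algebraic natural proofs barrier via polynomial identity testing, arXiv:1701.01717, 2017.
\bibitem{A88} D. Angluin, Queries and concept learning, Mach. Learn. 2 (1988).
\bibitem{N00} A. Nakamura, Query learning of bounded-width OBDDs, Theor. Comput. Sci. 241 (2000).
\bibitem{BBBKV00} A. Beimel, F. Bergadano, N. Bshouty, E. Kushilevitz, S. Varricchio, Learning functions represented as multiplicity automata, J. ACM 47 (2000).
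\bibitem{KS06} A. Klivans, A. Shpilka, Learning restricted models of arithmetic circuits, Theory Comput. 2 (2006).
\bibitem{KST26} N. Kaplan, A. Shpilka, Y. Tal, PIT and reconstruction for sums of powers, arXiv:2611.07106, 2026.
\bibitem{BDGT24} V. Bhargava, P. Dutta, S. Ghosh, A. Tengse, The complexity of order-finding for ROABPs, arXiv:2411.18981, 2024.
\bibitem{GKL11} A. Gupta, N. Kayal, S. Lokam, Efficient reconstruction of random multilinear formulas, FOCS 2011.
\bibitem{BSV20} V. Bhargava, S. Saraf, I. Volkovich, Reconstruction of depth-4 multilinear circuits, SODA 2020.
\bibitem{KS19} N. Kayal, C. Saha, Reconstruction of non-degenerate homogeneous depth three circuits, STOC 2019.
\bibitem{GKS20} A. Garg, N. Kayal, C. Saha, Learning sums of powers of low-degree polynomials in the non-degenerate case, FOCS 2020.
\bibitem{CIKK16} M. Carmosino, R. Impagliazzo, V. Kabanets, A. Kolokolova, Learning algorithms from natural proofs, CCC 2016.
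\bibitem{K23} A. Karchmer, Distributional PAC-learning from Nisan's natural proofs, ITCS 2024.
\bibitem{KI04} V. Kabanets, R. Impagliazzo, Derandomizing polynomial identity tests means proving circuit lower bounds, Comput. Complex. 13 (2004).
\bibitem{R50} J. F. Ritt, Differential Algebra, AMS, 1950.
\bibitem{K15} S. Kopparty, List-decoding multiplicity codes, Theory Comput. 11 (2015).
\bibitem{GKSS22} Z. Guo, M. Kumar, R. Saptharishi, N. Solomon, Derandomization from algebraic hardness, SIAM J. Comput. 51 (2022).
\bibitem{ASS13} M. Agrawal, C. Saha, N. Saxena, Quasi-polynomial hitting-set for set-depth-$\Delta$ formulas, STOC 2013.
\bibitem{GNSTW16} P. Gopalan, N. Nisan, R. Servedio, K. Talwar, A. Wigderson, Smooth Boolean functions are easy: efficient algorithms for low-sensitivity functions, ITCS 2016.
\bibitem{HSW90} D. Helmbold, R. Sloan, M. Warmuth, Learning nested differences of intersection-closed concept classes, Mach. Learn. 5 (1990).
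\bibitem{BCW80} M. Blum, A. Chandra, M. Wegman, Equivalence of free Boolean graphs can be decided probabilistically in polynomial time, Inf. Process. Lett. 10 (1980).
\bibitem{B84} S. Berkowitz, On computing the determinant in small parallel time using a small number of processors, Inf. Process. Lett. 18 (1984).
\bibitem{R06} R. Raz, Separation of multilinear circuit and formula size, Theory Comput. 2 (2006).
\bibitem{BRRY14} M. Braverman, A. Rao, R. Raz, A. Yehudayoff, Pseudorandom generators for regular branching programs, SIAM J. Comput. 43 (2014).
\bibitem{S73} V. Strassen, Vermeidung von Divisionen, J. Reine Angew. Math. 264 (1973).
\bibitem{N91} N. Nisan, Lower bounds for non-commutative computation, STOC 1991.
\bibitem{BCMS16} S. Bova, F. Capelli, S. Mengel, F. Slivovsky, Knowledge compilation meets communication complexity, IJCAI 2016.
\bibitem{RR18} C. Ramya, B. V. Raghavendra Rao, Lower bounds for special cases of syntactic multilinear ABPs, COCOON 2018.
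\bibitem{RY09} R. Raz, A. Yehudayoff, Lower bounds and separations for constant depth multilinear circuits, Comput. Complex. 18 (2009).
\end{thebibliography}

\appendix

\section{Proof of Theorem~\ref{th:main}}\label{app:main}

We use the Schwartz--Zippel lemma: a nonzero polynomial of degree $r$ vanishes at a uniform point of $G^M$ with probability at most $r/|G|$.

\begin{lemma}\label{lem:find}
Let $h_1,\dots,h_N\in\F[\omega_1,\dots,\omega_M]$ have degree at most $\Delta$ and satisfy $P(h_1,\dots,h_N)=0$. Run FindRelation on $v_i=h_i(\omega^*)$ for a uniform $\omega^*\in G^M$. With probability at least $1-2s^2\Delta/|G|$, its output $Q(c_1,\dots,c_j)$ satisfies
\[
Q(h_1,\dots,h_j)=0\ \text{ identically}
\qquad\text{and}\qquad
\frac{\partial Q}{\partial c_j}(v_1,\dots,v_j)\ne0 .
\]
Circuits for $Q$ and $\partial Q/\partial c_j$ are constructed in time $s^{O(1)}$.
\end{lemma}
\begin{proof}
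Except with probability $s/|G|$, we have $P(a_1,\dots,a_N)\ne0$. Fix such $a_1,\dots,a_N$; they are independent of $\omega^*$. Put
\[
F_i=P(h_1,\dots,h_i,a_{i+1},\dots,a_N)\in\F[\omega].
\]
Since $F_0\ne0$ and $F_N=0$, there is a least $j\ge1$ with $F_j=0$. Define $H$ from this $j$ as in the procedure.

The polynomial $H(h_1,\dots,h_{j-1},T)\in\F[\omega][T]$ has the root $T=h_j$. It is nonzero, since its value at $T=a_j$ is $F_{j-1}$. Its degree in $T$ is at most $s$, and $s!$ is invertible. By Taylor's formula at $h_j$, there is a least $e\in[s]$ such that
\[
E=(\partial^eH/\partial c_j^e)(h_1,\dots,h_j)\ne0 .
\]
So $Q=\partial^{e-1}H/\partial c_j^{e-1}$ vanishes identically on $h_1,\dots,h_j$.

There are at most $s$ polynomials in the list $F_1,\dots,F_{j-1},E$. Each is nonzero and has degree at most $s\Delta$. Except with probability $s^2\Delta/|G|$, none vanishes at $\omega^*$. In that case the procedure selects exactly these $j$ and $e$, and both assertions hold.

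Finally, by univariate interpolation, every derivative of $H$ in $c_j$ is an $\F$-linear combination of $H(c_1,\dots,c_{j-1},c_j+l)$ for $l=0,\dots,s$. Each therefore has a circuit of size $O(s^2)$, which gives the time bound.
\end{proof}

\begin{lemma}\label{lem:complete}
Let $\mathcal R$ be a commutative $\F$-algebra, let $g\in\mathcal R[\by]$, and let $Q$ be a relation for $g$ with leader $\beta$. Suppose that $\sigma=Q'[g](0)$ is invertible in $\mathcal R$. Then (\ref{eq:complete}) holds for every $\alpha\ge\beta$ with $\alpha\ne\beta$ and $|\alpha|\le\Delta$.
\end{lemma}
\begin{proof}
Put $\delta=\alpha-\beta\ne0$. Work modulo the ideal $J$ spanned by the monomials that do not divide $\by^\delta$.

Let $\gamma\preceq\beta$. Every term of $g-g_{\prec\alpha}$ has an exponent $\epsilon\succeq\alpha$. Its image under $\partial^\gamma$ survives modulo $J$ only if $\epsilon\le\delta+\gamma$. In that case
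\[
\alpha\preceq\epsilon\preceq\delta+\gamma\preceq\delta+\beta=\alpha ,
\]
so $\epsilon=\alpha$ and $\gamma=\beta$. Therefore
\[
\partial^\gamma g_{\prec\alpha}\equiv\partial^\gamma g\quad(\gamma\prec\beta),
\qquad
\partial^\beta g_{\prec\alpha}\equiv\partial^\beta g-\frac{\alpha!}{\delta!}\,g_\alpha\by^\delta .
\]
The product of $\by^\delta$ with any nonconstant monomial lies in $J$. In particular $\by^{2\delta}\in J$. Expanding $Q$ in $c_\beta$ thus gives
\[
Q[g_{\prec\alpha}]\equiv Q[g]-\frac{\alpha!}{\delta!}\,g_\alpha\by^\delta\,Q'[g]
\equiv-\frac{\alpha!}{\delta!}\,g_\alpha\,\sigma\,\by^\delta .
\]
Since $\alpha!$ is invertible, comparing coefficients of $\by^\delta$ proves (\ref{eq:complete}).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
For each $W$ of size $k$, the queries of Line~\ref{l:query} include the grid with the $d+1$ distinct values $z_i,0,\dots,d-1$ in each coordinate $i\in W$. They determine $f(\bz+\by_W)$. So $T_0$ satisfies CT, and the number of queries is as stated.

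Fix $W$, and let $h_1,\dots,h_N$ be the derivatives $\partial^\gamma f$ with $\gamma\in\{0,1\}^W$. The polynomial $P(h_1,\dots,h_N)$ vanishes on $\F^m$ and has degree at most $s\Delta<|\F|$, so it is zero. Apply Lemma~\ref{lem:find} and a union bound over $W$. With probability at least $9/10$, every $W$ satisfies
\begin{equation}\label{eq:good}
Q_W[f]=0\ \text{ in }\F[\bx]\qquad\text{and}\qquad Q_W'[f](\bz)\ne0 .
\end{equation}
Assume this. Let $\mathcal R$ be the ring of rational functions in $\bx$ whose denominators do not vanish at $\bz$.

Suppose that $T_{i-1}$ satisfies CT. For $W\not\ni i$, put $g=f(\bb^{(i-1)}+\by_{W\cup\{i\}})$. Substitution in (\ref{eq:good}) gives $Q_W[g]=0$. The element $\sigma=Q_W'[f](\bb^{(i-1)})$ is nonzero at $\bx=\bz$, so it is invertible in $\mathcal R$.

The leader $\beta$ of $Q_W$ lies in $\{0,1\}^W$. Hence every $\alpha$ with support $W\cup\{i\}$ satisfies $\alpha\ge\beta$ and $\alpha\ne\beta$. Each coefficient of $g$ that precedes $\alpha$ is available: either its support has size at most $k$, or it was computed earlier in the same loop. By Lemma~\ref{lem:complete}, the gate added in Line~\ref{l:complete} computes $[\by^\alpha]f(\bb^{(i-1)}+\by)$.

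Each exponent used in Line~\ref{l:shift} has support of size at most $k$, or support $W\cup\{i\}$ for some such $W$. That line is the binomial expansion of the shift by $(x_i-z_i)e_i$. So $T_i$ satisfies CT. By induction, $T_m[0]$ computes $f$.

Every denominator is nonzero at $\bz$, so Line~\ref{l:div} can use Strassen's method \cite{S73}. Expand each gate as a power series in $\bx-\bz$ and compute its homogeneous parts of degrees $0,\dots,\Delta$. This requires inverting field constants only and multiplies the size by $O(\Delta^2)$. The sum of the parts of the output is $f$.

Each table has $(m\Delta)^{O(k)}$ entries, including the added ones. One application of (\ref{eq:complete}) evaluates circuits of size $O(s^2)$ in $\mathcal R[\by]/J$, which has a basis of at most $(\Delta+1)^{k+1}$ monomials. The time bound follows.
\end{proof}

\section{Proof of Theorem~\ref{th:affine}}\label{app:affine}

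\noindent\underline{Finding a relation.}
Let $h_\gamma(\bz,A)$ be $\partial_{\by}^\gamma f(\bz+A\by)$ at $\by=0$. These polynomials have degree at most $\Delta$ in the entries of $(\bz,A)$. As before, $P$ vanishes on them identically. Choose $(\bz^*,A^*)$ with entries in a set $G$ of size $20s^2\Delta$. Interpolate $f(\bz^*+A^*\by)$ from $(\Delta+1)^k$ queries, and run FindRelation. With probability at least $9/10$, Lemma~\ref{lem:find} gives a polynomial $Q$ with some leader $\beta$ such that $Q(h)=0$ and $Q'(h(\bz^*,A^*))\ne0$. Replacing $\bz$ by $\bz+A\by$ shows that $Q[f(\bz+A\by)]=0$ identically in $\bz,A,\by$.

\medskip\noindent\underline{Making the leader a pure power.}
Let $r=|\beta|\le\rho$. The homogeneous polynomial
\[
S(\xi)=\sum_{|\gamma|=r}\frac{\partial Q}{\partial c_\gamma}\bigl(h(\bz^*,A^*)\bigr)\,\xi^\gamma
\]
is nonzero. By search, find $\xi\in\{1\}\times\{0,\dots,r\}^{k-1}$ with $S(\xi)\ne0$. Let $E$ be the invertible matrix with $E\by=(\xi\cdot\by,y_2,\dots,y_k)$. By the chain rule, applying $\partial^\gamma$ to $g(E\by)$ amounts to applying
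\[
\partial_1^{\gamma_1}\prod_{j\ge2}(\xi_j\partial_1+\partial_j)^{\gamma_j}
\]
to $g$ and evaluating at $E\by$. Replace each $c_\gamma$ in $Q$ by the linear form that represents this operator, and call the result $\widetilde Q$. Taking $A=BE$ shows that $\widetilde Q[f(\bz+B\by)]=0$ identically in $\bz,B,\by$.

Only derivatives of order at most $r$ occur in $\widetilde Q$, so we may take $re_1$ as its leader. For $|\gamma|=r$, the coefficient of $\partial_1^r$ in the operator above is $\xi^\gamma$. Hence the new separant has the value $S(\xi)\ne0$ at $\bz^*$ and $B^*=A^*E^{-1}$.

\medskip\noindent\underline{Building the circuit.}
Let $B(\bx)$ be $B^*$ with its first column replaced by $\bx-\bz^*$, and let $\bx^*$ satisfy $B(\bx^*)=B^*$. Put $g(\by)=f(\bz^*+B(\bx)\by)$. Then $f(\bx)=g(1,0,\dots,0)$. The separant is invertible in the ring of rational functions defined at $\bx^*$.

The coefficient $g_\alpha$ is a polynomial in $\bx$ of degree at most $\alpha_1$. It can be evaluated at any point with $(\Delta+1)^k$ queries. So all $g_\alpha$ with $\alpha_1\le r$ can be interpolated from $\binom{m+r}{r}$ points. Lemma~\ref{lem:complete} supplies gates for the remaining coefficients, in $\prec$-order. There are at most $(\Delta+1)^k$ of them. Eliminating divisions around $\bx^*$ gives a circuit for $f$ within the stated time. \qed

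\section{Proofs of Corollaries~\ref{cor:omtbdd} and~\ref{cor:classes}}\label{app:cor}

If $k\ge m$, the queries of Line~\ref{l:query} determine $f$ by interpolation. Otherwise fix $\bz$ and a set $W$ of even size $k$. Let $M_A$ be the matrix of Example~\ref{ex:rank}, filled with the multilinear coefficients of $g=f(\bz+\by_W)$. We must find $A$ of size $k/2$ with $\operatorname{rank}M_A<2^{k/2}$. If $g$ is a sum of $w$ products $g'(\by_A)g''(\by_{W\setminus A})$, then $\operatorname{rank}M_A\le w$, as in \cite{N91}.

\begin{proof}[Proof of Corollary~\ref{cor:omtbdd}]
Take a prefix of the hidden order whose intersection $A$ with $W$ has size $k/2$. Let $D_1,\dots,D_{w'}$, $w'\le w$, be the subfunctions after this prefix. Let $\chi_l$ indicate the prefix assignments that lead to $D_l$. Then $D=\sum_l\chi_lD_l$. The two factors of each term use disjoint variables, so the same identity holds for multilinear extensions over every field. Hence $\operatorname{rank}M_A\le w<2^{k/2}$.

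For the bit complexity, take $d=1$, $\Delta=m$, $N=20\binom mk s^2m$ and $G=\{j/(N+1):j\in[N]\}$. Here $N=m^{O(k)}$. Find the least prime $p>\max\{N+1,K\}$ by search. Reduce the points and the rational answers modulo $p$, and run the algorithm over $\F_p$. The elements of $G$ remain distinct and nonzero. The output computes $D$ modulo $p$ on Boolean inputs, which determines $D$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:classes}]
(a) Cut the matrix product after $k/2$ variables of $W$. This gives $\operatorname{rank}M_A\le w$.

(b) For each node of the binary variable tree, the function is a disjoint union of $n'=(mn)^{O(1)}$ rectangles between the variables below that node and the others \cite{BCMS16}. Descend from the root, always to the child with more variables of $W$, until at most $2k/3$ remain. More than $k/3$ remain, and they form a set $A$ with $\operatorname{rank}M_A\le n'$. Moving one variable across the partition at most doubles the rank. So some balanced partition has rank at most $n'2^{k/6}$, and $k>3\log_2n'$ suffices.

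(c) We use a random partition, as in \cite{R06,RR18}. Let $L=\lceil\log_2n\rceil$, $\ell=(128L)^2$, $q=32L$ and $k=q\ell$. For each summand, split $W$ into $q$ segments $I$ of size $\ell$ that are consecutive in its order. Summing over the states at the $q-1$ boundaries writes its restriction as a sum of at most $n^{q-1}$ products, with one factor per segment. Put $d_I=\bigl||A\cap I|-\ell/2\bigr|$. Each product has rank at most $2^{k/2-\sum_Id_I}$.

Choose $A\subseteq W$ uniformly. Each value of $|A\cap I|$ has probability at most $1/\sqrt\ell$, so $\Pr[d_I<4L]\le8L/\sqrt\ell=1/16$. For one summand, at least half of the segments have $d_I<4L$ with probability at most $2^q16^{-q/2}=2^{-q}$. Since
\[
n2^{-q}<\frac1{k+1}\le\Pr[|A|=k/2],
\]
some balanced $A$ has $\sum_Id_I\ge2Lq$ for every summand. For this $A$,
\[
\operatorname{rank}M_A\le n^q\,2^{k/2-2Lq}<2^{k/2}.
\]

(d) For each fixed depth there is $c>0$ such that a multilinear circuit of that depth for a full-rank polynomial in $k$ variables has size $2^{\Omega(k^c)}$ \cite{RY09}. Substituting $\bz+\by_W$ preserves multilinearity, increases the size by at most a constant factor, and adds at most one layer. So $g$ is not of full rank for a suitable $k=(\log n)^{O(1)}$.

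(e) A multilinear formula for a full-rank polynomial in $k$ variables has size $k^{\Omega(\log k)}$ \cite{R06}. The same argument applies with $k=2^{O(\sqrt{\log n})}$.
\end{proof}

\section{Proof of Theorem~\ref{th:bool}}\label{app:bool}

\begin{lemma}\label{lem:list}
There is a list of distinct rules such that, for every $Y$, some listed rule is applicable to $Y$, and the first applicable one is correct on $Y$.
\end{lemma}
\begin{proof}
Unfold $D$ into a decision tree, and cut each branch just after its $(t+1)$st $1$-edge. Visit the leaves depth first, taking $1$-edges before $0$-edges. For a leaf, let $B$ be the set of variables tested on its branch, $U\subseteq B$ the set of those answered $1$, and $v$ the node of $D$ that is reached.

If $|U|\le t$, then $v$ is a sink, and we list the stopping rule $U$. Otherwise choose a path to $v$ with at most $t$ $1$-edges, with corresponding sets $B'$ and $U'$. List the rules $U\cup\{i\}\to U$ for all $i\in B'\setminus B$, and then the rule $U\to U'$.

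Consider the leaf that $Y$ reaches. The branch of any earlier leaf leaves the branch of $Y$ by a $1$-edge, on a variable outside $Y$. So no rule of an earlier leaf applies. The last rule of the leaf of $Y$ does apply. The first applicable rule therefore belongs to this leaf.

If it is the stopping rule, then $Y$ and $U$ follow the same path to a sink, so it is correct. For the other rules, note that no variable of $B\cup B'$ is tested at or below $v$, since $D$ is read-once. Thus a variable $i\in B'\setminus B$ is never tested on $Y$, and removing it is correct.

If no such removal applies, then $Y\cap B'\subseteq Y\cap B=U$. So $(Y\setminus U)\cup U'$ meets $B'$ exactly in $U'$ and follows the chosen path to $v$. From $v$ onward it follows the path of $Y$. Hence $U\to U'$ is correct.

Finally, deleting later occurrences of repeated rules never changes the first applicable rule.
\end{proof}

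\begin{proof}[Proof of Theorem~\ref{th:bool}]
Let $M\le(m+1)^{2t+4}$ be the total number of rules, and let $R_1,R_2,\dots$ be the list of Lemma~\ref{lem:list}. We claim that the level of $R_j$ never exceeds $j$. Assume that this holds so far, and that $R_j$ is applied to $Y$ at level $j$. All of $R_1,\dots,R_{j-1}$ have smaller levels, so none is applicable to $Y$. By the lemma, $R_j$ is correct on $Y$, and this application does not raise its level. This proves the claim.

Some listed rule is always applicable, so every rule that is applied has level at most $M$. Each rule is therefore raised at most $M$ times, and there are at most $M^2$ counterexamples. Each costs at most $m+1$ membership queries and $Mm^{O(1)}$ time.
\end{proof}

\end{document}
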